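# Iterating Consistency Models Without Stability: Functional Inequalities and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistep consistency models (CMs) alternate Gaussian noising with a learned denoiser. Existing guarantees in which later steps attenuate earlier errors impose a Lipschitz-type condition on the exact or the learned denoiser. We remove this condition. If the target satisfies a log-Sobolev inequality, the contraction factor and error plateau known for strongly log-concave targets hold at every noise level, even for discontinuous denoisers. This factor is never larger than one certified by Lipschitz stability of the exact flow map, and our bound is the exact worst case over admissible denoisers for every schedule of distinct levels. We then remove the assumption of uniform accuracy as well. Under a Poincaré inequality and one-step accuracy at the target alone, the same bound holds to leading order, up to a higher-order error in total variation. The order of that remainder is optimal, and the Poincaré inequality is necessary for a dimension-free statement.

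## 1 Introduction

A consistency model (Song et al., 2023) is a network trained to send a noisy point to the clean endpoint of its probability-flow trajectory. In practice it is applied several times, with fresh noise added between evaluations. Each evaluation makes an error, so a theory of this sampler must explain when later steps reduce the errors of earlier ones.

Spagnoletti et al. (2026, Proposition 3.1) give such an explanation. Suppose that the exact step at level $t$ is $\bar q_t$-Lipschitz in $W_2$, and that the learned step is within $E_t$ of it for every input law. Then the law $\rho_n$ after $n$ steps and the target $\pi$ satisfy

$$
W_2(\rho_n,\pi)\le \Big(\prod_{i=1}^n\bar q_{t_i}\Big)W_2(\rho_0,\pi)+\sum_{k=1}^n\Big(\prod_{i=k+1}^n\bar q_{t_i}\Big)E_{t_k}. \tag{1}
$$

Under a balance condition with parameter $\xi<1$, the sum is at most $E_{t_n}/(1-\xi)$. For an $m$-strongly log-concave target they obtain $\bar q_t=(1+m\gamma_t^2)^{-1/2}$, where $\gamma_t$ is the noise-to-signal ratio. Under a large curvature defect they certify contraction only above a noise threshold.

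Both hypotheses are restrictive. For data on a sphere, the exact denoiser is discontinuous. Training controls the error at the noised target, and not at every input law. Their alternative bound needs accuracy only at the target, but it requires a Lipschitz network.

Our approach is to let the noise do the contracting. Gaussian noise converts a Wasserstein error into a relative entropy error, which no exact denoiser can increase and which further noise dissipates. We divide each noise injection optimally between these two tasks. This gives three results.

- **Contraction without stability.** Under a log-Sobolev inequality with constant $m$, we prove an error bound with factor $(1+m\gamma_t^2)^{-1/2}$ and geometric term $E_{t_n}/(1-\xi)$ (Theorem 3.1). Contraction of the flow-map step at one level implies our hypothesis, and our factor is then at most $\bar q_t$ at all levels (Proposition 3.2).
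- **Accuracy at the target only.** Under a Poincaré inequality, the same bound holds to leading order with neither stability nor uniform accuracy (Theorem 3.7). For bounded outputs, the $W_2$ bound is linear in the one-step errors.
- **Tightness.** The bound is attained (Proposition 3.10), the Poincaré inequality is necessary (Proposition 3.11), and the remainder has the optimal order (Proposition 3.12).

**Relation to existing work.** The recursion behind (1) goes back to Lyu et al. (2023), who assume a Lipschitz network. Chen et al. (2025) need no stability, but their errors are not attenuated, and their $W_2$ bound scales as the square root of the training error. Remarks 3.5 and 3.9 give detailed comparisons.

We use two known inequalities. One is the decay of divergences under Gaussian noise (Chen et al., 2022; Klartag and Ordentlich, 2024). The other is the shifted chain rule of Altschuler and Chewi (2023). The idea of tracking a divergence together with a Wasserstein shift is due to Feldman et al. (2018). The multistep bounds of Altschuler and Chewi (2024) are in this spirit but assume a Wasserstein–Lipschitz kernel.

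The work closest to Theorem 3.7 is that of Giapitzakis et al. (2026) on reverse diffusion with an imperfect score. They use variance decay under a Poincaré inequality to separate a leading error that does not accumulate from a higher-order error that does. Our theorem has the same shape and also uses variance decay. It applies to arbitrary denoising kernels, controls $W_2$, and has the exact leading constant.

## 2 Background

**Notation.** We write $\mathcal P_2$ for the laws on $\mathbb R^d$ with finite second moment, $W_p$ for the Wasserstein distances, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $Z$ denotes an independent standard Gaussian vector, and $\kappa_r$ is the law of $rZ$.

**Consistency models.** Fix a target $\pi\in\mathcal P_2$. A level $t$ has coefficients $\alpha_t,\sigma_t>0$ and ratio $\gamma_t=\sigma_t/\alpha_t$. We assume that all positive ratios occur, as they do for variance-exploding (VE) and TrigFlow noising. The operator $N_t$ sends the law of $X$ to that of $\alpha_tX+\sigma_tZ$.

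A *denoiser* is any Markov kernel on $\mathbb R^d$. We write $D_t$ for an exact denoiser, such as the probability-flow map $\Phi_{t\to0}$, and $\widetilde D_t$ for the learned one. Set $\mathcal L_t=D_t\circ N_t$ and $\widetilde{\mathcal L}_t=\widetilde D_t\circ N_t$. Given $\rho_0\in\mathcal P_2$ and any levels $t_1,\dots,t_n$, the sampler produces the laws

$$
\rho_k=\widetilde{\mathcal L}_{t_k}(\rho_{k-1}),\qquad k=1,\dots,n.
$$

We abbreviate $r_k=\gamma_{t_k}$.

**Functional inequalities.** For $m>0$, the log-Sobolev inequality $\mathrm{LSI}(m)$ and the Poincaré inequality $\mathrm{PI}(m)$ read, respectively,

$$
\mathrm{Ent}_\pi(f^2)\le\frac2m\int\|\nabla f\|^2\,d\pi,\qquad \mathrm{Var}_\pi(f)\le\frac1m\int\|\nabla f\|^2\,d\pi .
$$

Here $f$ ranges over $C_b^1$, or equivalently over $C_c^\infty$. The target need not have a density.

We use the following standard facts (Bakry et al., 2014). Strong log-concavity with constant $m$ implies $\mathrm{LSI}(m)$, which implies $\mathrm{PI}(m)$, which implies exponential tails. Every log-concave law satisfies a Poincaré inequality. Both inequalities pass to $\pi^{\otimes N}$ with the same constant, and to $\kappa_\delta*\pi$ with constant $m/(1+m\delta^2)$.

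Under $\mathrm{LSI}(m)$, every law $\nu$ satisfies

$$
W_2^2(\nu,\pi)\le\frac2m\mathrm{KL}(\nu\,|\,\pi),\qquad 
\mathrm{KL}(\kappa_r*\nu\,|\,\kappa_r*\pi)\le\frac{\mathrm{KL}(\nu\,|\,\pi)}{1+mr^2}. \tag{2}
$$

For the first inequality see Otto and Villani (2000) and Bobkov et al. (2001). For the second see Klartag and Ordentlich (2024, Theorem 1.6). Both extend from smooth to singular $\pi$ by convolving with $\kappa_\delta$ and letting $\delta\downarrow0$.

## 3 Main results

### 3.1 Convergence without denoiser stability

We keep two of the assumptions behind (1).

**A1.** For every level $t$, $\mathcal L_t(\pi)=\pi$.

**A2.** For every level $t$ and every $\rho\in\mathcal P_2$, $W_2(\mathcal L_t(\rho),\widetilde{\mathcal L}_t(\rho))\le E_t<\infty$.

Given $m>0$, set $q_t=(1+m\gamma_t^2)^{-1/2}$ and $Q_{k,n}=\prod_{i=k}^nq_{t_i}$. For $u,E\ge0$ define

$$
\Psi_t(u,E)=\max_{0\le\theta\le q_t}\Big\{\theta u+\sqrt{1-\theta^2}\,\frac{E}{\sqrt m\,\gamma_t}\Big\}
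=\begin{cases}q_t(u+E),&E\le m\gamma_t^2u,\\[2pt] \sqrt{u^2+E^2/(m\gamma_t^2)},&E\ge m\gamma_t^2u.\end{cases} \tag{3}
$$

The two expressions agree by Lemma A.1. For a list of nonnegative errors $\varepsilon=(\varepsilon_0,\dots,\varepsilon_n)$, our certificate is

$$
B_n(\varepsilon)=u_n+\varepsilon_n,\qquad\text{where}\quad u_0=0,\quad u_k=\Psi_{t_k}(u_{k-1},\varepsilon_{k-1}). \tag{4}
$$

The number $u_k$ measures the error already converted into entropy, and $\varepsilon_k$ is the fresh error. In the first case of (3), the recursion reads $B_k=q_{t_k}B_{k-1}+\varepsilon_k$, as in (1).

**Theorem 3.1 (Sampling error without stability).** *Let $\pi$ satisfy $\mathrm{LSI}(m)$, and let A1 and A2 hold. For any schedule, with $\varepsilon_0=W_2(\rho_0,\pi)$ and $\varepsilon_k=E_{t_k}$,*

$$
W_2(\rho_n,\pi)\le B_n(\varepsilon). \tag{5}
$$

*For every nonnegative list $\varepsilon$,*

$$
B_n(\varepsilon)\le\varepsilon_n+\sum_{k=0}^{n-1}\frac{Q_{k+1,n}\,\varepsilon_k}{\sqrt{1-q_{t_{k+1}}^2}}. \tag{6}
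$$

*If some $\xi\in(0,1)$ satisfies $q_{t_k}\varepsilon_{k-1}\le\xi\varepsilon_k$ and $q_{t_k}^2\le\xi$ for $2\le k\le n$, then*

$$
B_n(\varepsilon)\le\frac{Q_{1,n}\,\varepsilon_0}{\sqrt{1-q_{t_1}^2}}+\frac{\varepsilon_n}{1-\xi}. \tag{7}
$$

Appendix B contains the proofs for Sections 3.1–3.3. The first condition on $\xi$ is the balance condition of Spagnoletti et al. (2026). It implies the second when $\varepsilon_1\ge\dots\ge\varepsilon_n>0$.

**A repeated level.** Taking $t_k=t$ and $\xi=q_t$ gives, at every level $t$,

$$
W_2(\rho_n,\pi)\le\frac{q_t^n}{\sqrt{1-q_t^2}}\,W_2(\rho_0,\pi)+\frac{E_t}{1-q_t}. \tag{8}
$$

The rate and the plateau are those of the $m$-strongly log-concave case.

### 3.2 Comparison of the contraction factors

Suppose that $D_t$ is given by a map $\Phi_{t\to0}$. Tested on Dirac masses, the stability assumption behind (1) says that this map is $L_t$-Lipschitz. The resulting factor is $\bar q_t=\alpha_tL_t$.

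**Proposition 3.2 (Stability implies our hypothesis).** *Suppose that $\pi$ is not a point mass, that A1 holds, and that $\Phi_{t\to0}$ is $L_t$-Lipschitz at some level $t$. Let $m_\star$ be the best log-Sobolev constant of $\pi$, with $m_\star=0$ if there is none. Then*

$$
(1+m_\star\gamma_t^2)^{-1/2}\le\bar q_t .
$$

*In particular, if $\bar q_t<1$ at one level, then $m_\star>0$. With $m=m_\star$, we then have $q_s<1$ and $q_s\le\bar q_s$ at every level $s$.*

Theorem 3.6 of Spagnoletti et al. (2026) treats potentials with curvature $\mu>0$ at large distances and defect $\ell\ge0$. It verifies A2 with an explicit $E_t$ and gives

$$
\bar q_t=(1+\mu\gamma_t^2)^{-1/2}\exp\Big\{\frac{\ell\gamma_t^2}{2(1+\mu\gamma_t^2)}\Big\}.
$$

This exceeds one at small noise when $\ell>\mu$.

**Corollary 3.3 (No noise threshold).** *Under the hypotheses of that theorem, (5)–(8) hold with the same $E_t$ and with $q_t=(1+\mu e^{-\ell/\mu}\gamma_t^2)^{-1/2}$. If $\ell>0$, then $q_t<\min\{1,\bar q_t\}$ at every level.*

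Log-Sobolev inequalities for such potentials are known (Conforti, 2024). The new point is that they remove the threshold for the sampler.

**Remark 3.4 (Data on a sphere).** The uniform law on the unit sphere of $\mathbb R^d$, $d\ge2$, satisfies $\mathrm{LSI}(d-1)$ (Bakry et al., 2014). By symmetry its probability flow preserves rays, so $\Phi_{t\to0}(x)=x/\|x\|$ almost everywhere. No level has a finite $L_t$. Theorem 3.1 applies with $q_t=(1+(d-1)\gamma_t^2)^{-1/2}$.

**Remark 3.5 (Comparison with Spagnoletti et al., 2026).** Whenever (1) certifies a plateau for a flow map, (8) with $m=m_\star$ certifies a rate and a plateau that are no larger. The cost of dropping stability is the factor $(1-q_t^2)^{-1/2}$, so the two finite-horizon bounds are not ordered for every schedule. In (7) this factor affects only the initial error. Proposition 3.10 with $n=1$ shows that it cannot be removed under our assumptions.

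### 3.3 Multistep bounds from accuracy at the target

We now drop A2. The assumptions of this section concern only the law $\widetilde{\mathcal L}_t(\pi)$ produced by one learned step from the target. When the error has Gaussian tails, the proof of Theorem 3.1 gives a bound that is uniform in $n$. Yang and Wibisono (2022) use a similar condition for score errors.

**Corollary 3.6 (Light-tailed errors).** *Let $\pi$ satisfy $\mathrm{LSI}(m)$ and fix a level $t$. Suppose that some coupling $(X,\widetilde X)$ of $\pi$ and $\widetilde{\mathcal L}_t(\pi)$ satisfies $\mathbb E\exp(\|X-\widetilde X\|^2/\epsilon^2)\le e$. If $\hat q:=q_t(1+\epsilon\sqrt{m/2})<1$, then repeating the level $t$ gives*

$$
W_2(\rho_n,\pi)\le\frac{\hat q^{\,n}}{\sqrt{1-q_t^2}}\,W_2(\rho_0,\pi)+\frac{\epsilon}{1-\hat q}.
$$

Our second main result needs only a moment of the error and a Poincaré inequality. Fix $p\in[2,\infty)$. Write $\widetilde\pi_0=\rho_0$ and $\widetilde\pi_k=\widetilde{\mathcal L}_{t_k}(\pi)$ for $k\ge1$.

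**A3.** For $0\le k\le n$, some coupling $(X,\widetilde X)$ of $\pi$ and $\widetilde\pi_k$ satisfies $\|X-\widetilde X\|_{L^2}\le\varepsilon_k$ and $\|X-\widetilde X\|_{L^p}\le\varepsilon_{k,p}$, with both bounds finite.

For $p=2$ this says only that $W_2(\pi,\widetilde\pi_k)\le\varepsilon_k$. That is the accuracy assumption in Proposition 3.9 of Spagnoletti et al. (2026), without their stability assumption on the network. Set

$$
S_p=\Big(\sum_{k=1}^n\varepsilon_{k-1,p}^2/r_k^2\Big)^{1/2}.
$$

**Theorem 3.7 (Neither stability nor uniform accuracy).** *Let $\pi$ satisfy $\mathrm{PI}(m)$ and let A3 hold. For every $\eta\in(0,1]$ there is a law $\rho'$ with*

$$
W_2(\rho',\pi)\le e^{3\eta/2}B_n(\varepsilon),\qquad \mathrm{TV}(\rho_n,\rho')\le K_p\,(S_p/\eta)^p. \tag{9}
$$

*The constant $K_p$ depends only on $p$, and one can take $K_2=5e$. If the last learned denoiser takes values in a set of diameter at most $R$, then*

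$$
W_2(\rho_n,\pi)\le e^{3\eta/2}B_n(\varepsilon)+\sqrt{K_p}\,R\,(S_p/\eta)^{p/2}. \tag{10}
$$

For $p=2$, the bound (10) is linear in the errors. For $p>2$, its last term has higher order, and the leading term is the certificate of Theorem 3.1. The theorem covers every log-concave target. For example, the Laplace law has $m_\star=0$, so by Proposition 3.2 its exact flow-map step admits no factor $\bar q_t<1$.

We next apply the theorem to errors proportional to the noise ratio. Let $\phi=(1+\sqrt5)/2$.

**Corollary 3.8 (A geometric schedule).** *Let $\pi$ satisfy $\mathrm{PI}(m)$, let $\rho_0=\delta_0$, and fix $\lambda\in(1,\phi)$. For $c\in(0,1)$ take*

$$
n=1+\Big\lceil\frac{\log(1/c)}{\log\lambda}\Big\rceil,\qquad r_k=\lambda^{n-k}\sqrt{\phi/m}.
$$

*Suppose that $W_p(\pi,\widetilde{\mathcal L}_{t_k}(\pi))\le c\,r_k$ for all $k$, and let $R$ be as in (10). As $c\to0$ with $\pi,m,p,\lambda$ fixed:*

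*(a) if $p=2$, then $W_2(\rho_n,\pi)=O\big((1+R)\,c\sqrt{\log(1/c)}\big)$;*

*(b) if $p>2$ and $R=O(\log(1/c))$, then*

$$
W_2(\rho_n,\pi)\le(1+o(1))\,\frac{\phi^{3/2}}{\phi-\lambda}\,\frac{c}{\sqrt m}.
$$

The condition on $R$ can be enforced. Since $\pi$ has exponential tails, projecting the last output onto a ball of radius $C_\pi\log(1/c)$ adds only $o(c)$ to $\varepsilon_n$.

**Remark 3.9 (Comparison with Chen et al., 2025).** Their Theorem 2 treats bounded targets and outputs. For VE noising, their consistency loss gives the error profile $c\,r$ with $p=2$ on the training grid. Their bound is of order at least $\sqrt c$ for every decreasing schedule. Corollary 3.8(a) gives $c\sqrt{\log(1/c)}$ for the same profile. It uses a Poincaré inequality, which they do not assume.

### 3.4 Gaussian examples and tightness

The three propositions below are proved in Appendix C.

**Proposition 3.10 (The certificate is the exact worst case).** *Fix $m>0$, distinct levels $t_1,\dots,t_n$, and $\varepsilon_0,\dots,\varepsilon_n\ge0$. There are a Gaussian target on $\mathbb R^{n+1}$ satisfying $\mathrm{LSI}(m)$, an initialization with $W_2(\rho_0,\pi)=\varepsilon_0$, and affine denoisers satisfying A1 and A2 with $E_{t_k}=\varepsilon_k$, such that $W_2(\rho_n,\pi)=B_n(\varepsilon)$.*

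The example also satisfies A3 with $\varepsilon_{k,p}=\varepsilon_k$, and it shows that the leading term in (9) is exact. Its exact denoisers permute coordinates, so they are not probability-flow maps.

The plateau is optimal even for probability-flow maps. Let $F_\star=\inf_tE_t/(1-q_t)$. In the translated Gaussian example of Spagnoletti et al. (2026, Section 3.4), the error in the mean obeys

$$
\zeta_k=q_{t_k}\zeta_{k-1}+E_{t_k}\ge q_{t_k}\zeta_{k-1}+(1-q_{t_k})F_\star .
$$

If $\zeta_0\ge F_\star$, no schedule brings the error below $F_\star$. By (8), suitable repeated levels bring the bound arbitrarily close to $F_\star$ for every $\mathrm{LSI}(m)$ target.

For $E_t=c\gamma_t$, the plateau equals $c\sqrt{1+q_t}\big/\big(q_t\sqrt{m(1-q_t)}\big)$. It is minimized at $q_t=1/\phi$, where it equals $\phi^{5/2}c/\sqrt m$. This matches Corollary 3.8(b) as $\lambda\downarrow1$.

**Proposition 3.11 (The Poincaré inequality is necessary).** *Fix $\pi\in\mathcal P_2$, $m>0$ and $p\ge2$. The conclusion (9) holds for all targets $\pi^{\otimes N}$, all samplers satisfying A3, and all $\eta\in(0,1]$ if and only if $\pi$ satisfies $\mathrm{PI}(m)$.*

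**Proposition 3.12 (The remainder is necessary).** *Let $\pi=\mathcal N(0,1)$ and $p\ge2$. There is a family of samplers satisfying A3 along which $S_p\to0$, $R=O(\log(1/S_p))$, and $B_n(\varepsilon)=O(S_p^j)$ for every $j$, while*

$$
W_2(\rho_n,\pi)\ge\tfrac13R^{1-p/2}S_p^{p/2}.
$$

Thus the exponent $p/2$ in (10) cannot be increased. With mean-square accuracy alone, an early error can persist at first order in $W_2$. With any higher moment and bounded outputs, the persistent part has higher order.

## 4 Conclusion

Attenuation of errors in multistep CM sampling follows from a functional inequality for the target and needs no regularity of the denoiser. A log-Sobolev inequality gives an exact worst-case recursion under uniform accuracy. A Poincaré inequality gives the same recursion to leading order under accuracy at the target. We have taken the one-step errors as given; deriving them from score errors without curvature assumptions is a separate problem. We also leave open whether the full recursion (4) is attained by probability-flow maps.

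## Appendix A. Gaussian smoothing and transport estimates

**Lemma A.1.** *The two expressions in (3) agree. The function $\Psi_t$ is nondecreasing in both arguments, and*

$$
\Psi_t(u,E)\le q_tu+q_tE/\sqrt{1-q_t^2},
$$

*with equality when $u=0$.*

*Proof.* Put $b=E/(\sqrt m\gamma_t)=q_tE/\sqrt{1-q_t^2}$. We may assume $(u,b)\ne(0,0)$. The concave function $\theta\mapsto\theta u+\sqrt{1-\theta^2}\,b$ attains its maximum $\sqrt{u^2+b^2}$ on $[0,1]$ at $\theta_\star=u/\sqrt{u^2+b^2}$. We have $\theta_\star\le q_t$ exactly when $E\ge m\gamma_t^2u$. Otherwise the maximum on $[0,q_t]$ is at $q_t$ and equals $q_t(u+E)$. The remaining claims follow from the first expression in (3). ∎

**Lemma A.2 (One noising step).** *Let $\pi$ satisfy $\mathrm{LSI}(m)$. If $\mathrm{KL}(\nu\,|\,\pi)\le mu^2/2$ and $W_2(\rho,\nu)\le E$, then*

$$
\mathrm{KL}(N_t\rho\,|\,N_t\pi)\le m\,\Psi_t(u,E)^2/2 .
$$

*Proof.* Write $r=\gamma_t$ and fix $a\in(0,r^2]$. Let $\hat\rho,\hat\nu,\hat\pi$ be the convolutions of $\rho,\nu,\pi$ with $\kappa_{\sqrt{r^2-a}}$. Adding the same noise to both coordinates of an optimal coupling gives a coupling $(X,Y)$ of $\hat\rho$ and $\hat\nu$ with $\mathbb E\|X-Y\|^2\le E^2$.

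Compare the law of $(Y,X+\sqrt aZ)$ with that of $(Y^*,Y^*+\sqrt aZ)$, where $Y^*\sim\hat\pi$. Their second marginals are $\kappa_r*\rho$ and $\kappa_r*\pi$. Given $Y=y$, the variable $X+\sqrt aZ$ has a law that is a mixture of the Gaussians $\mathcal N(x,aI)$. Each has relative entropy $\|x-y\|^2/(2a)$ with respect to $\mathcal N(y,aI)$. Data processing, the chain rule and convexity therefore give the shifted chain rule

$$
\mathrm{KL}(\kappa_r*\rho\,|\,\kappa_r*\pi)\le\mathrm{KL}(\hat\nu\,|\,\hat\pi)+\frac{E^2}{2a}.
$$

Scaling by $\alpha_t$ preserves relative entropy, so (2) yields

$$
\frac2m\mathrm{KL}(N_t\rho\,|\,N_t\pi)\le\frac{u^2}{1+m(r^2-a)}+\frac{E^2}{ma}.
$$

If $0<E\le mr^2u$, take $ma=(1+mr^2)E/(u+E)$. This is at most $mr^2$, and the right side becomes $q_t^2(u+E)^2$. If $E=0$, let $a\downarrow0$. If $E>mr^2u$, take $a=r^2$. ∎

The next two lemmas are known in essence; see Klartag and Ordentlich (2024, Theorem 1.1) and Peyre (2018). We include proofs that cover singular targets.

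**Lemma A.3 (Variance decay).** *Let $\pi$ satisfy $\mathrm{PI}(m)$, let $g$ be bounded and Borel, and set $F(x)=\mathbb Eg(x+rZ)$. Then $\mathrm{Var}_\pi F\le(1+mr^2)^{-1}\mathrm{Var}_{\kappa_r*\pi}\,g$.*

*Proof.* We have $F\in C^1_b$ and $r\nabla F(x)=\mathbb E[(g(x+rZ)-F(x))Z]$. Cauchy–Schwarz in each unit direction gives $r^2\|\nabla F(x)\|^2\le\mathrm{Var}\,g(x+rZ)$. Integrate against $\pi$. By $\mathrm{PI}(m)$ and the law of total variance,

$$
mr^2\,\mathrm{Var}_\pi F\le\mathrm{Var}_{\kappa_r*\pi}\,g-\mathrm{Var}_\pi F.\qquad∎
$$

**Lemma A.4 (Transport near the target).** *Let $\pi$ satisfy $\mathrm{PI}(m)$, and let $h$ be a bounded probability density with respect to $\pi$ such that $h\ge b>0$. Then $W_2^2(h\pi,\pi)\le\mathrm{Var}_\pi(h)/(bm)$.*

*Proof.* Convolving both laws with $\kappa_\delta$ replaces $h$ by a conditional expectation. This preserves its bounds and does not increase its variance. Letting $\delta\downarrow0$ at the end, we may assume that $\pi$ has a density. Then $\mathrm{PI}(m)$ extends to bounded Lipschitz functions by mollification.

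For bounded Lipschitz $\varphi$, let $\varphi_s(x)=\inf_y\{\varphi(y)+\|x-y\|^2/(2s)\}$ and $\varphi_0=\varphi$. This function is Lipschitz in $(s,x)$ and satisfies $\partial_s\varphi_s=-\frac12\|\nabla\varphi_s\|^2$ almost everywhere. With $h_s=1+s(h-1)\ge b$,

$$
\int\varphi_1h\,d\pi-\int\varphi\,d\pi=\int_0^1\Big[\int\varphi_s(h-1)\,d\pi-\frac12\int\|\nabla\varphi_s\|^2h_s\,d\pi\Big]ds .
$$

Put $z=\|\nabla\varphi_s\|_{L^2(\pi)}$. By Cauchy–Schwarz and $\mathrm{PI}(m)$, the bracket is at most

$$
z\sqrt{\mathrm{Var}_\pi(h)/m}-bz^2/2\le\mathrm{Var}_\pi(h)/(2bm).
$$

By Kantorovich duality, the supremum of $\int\varphi_1h\,d\pi-\int\varphi\,d\pi$ over $\varphi$ is $\frac12W_2^2(h\pi,\pi)$. ∎

## Appendix B. Proofs of the upper bounds

**Proof of Theorem 3.1.** Set $\nu_0=\pi$ and $\nu_k=\mathcal L_{t_k}(\rho_{k-1})$. We show by induction that

$$
\mathrm{KL}(\nu_k\,|\,\pi)\le mu_k^2/2,\qquad W_2(\rho_k,\nu_k)\le\varepsilon_k .
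$$

By (2), these bounds imply $W_2(\rho_k,\pi)\le u_k+\varepsilon_k$, and in particular $\rho_k\in\mathcal P_2$. They hold for $k=0$. If they hold for $k-1$, then A1, data processing and Lemma A.2 give

$$
\mathrm{KL}(\nu_k\,|\,\pi)\le\mathrm{KL}(N_{t_k}\rho_{k-1}\,|\,N_{t_k}\pi)\le mu_k^2/2 .
$$

The second bound is A2. This proves (5). Iterating the inequality in Lemma A.1 proves (6).

For (7), set $d_0=\varepsilon_0/\sqrt{1-q_{t_1}^2}$ and $d_k=Q_{1,k}d_0+\varepsilon_k/(1-\xi)$ for $k\ge1$. We claim that $u_k\le d_k-\varepsilon_k$ for $k\ge1$. This holds for $k=1$ because $u_1=q_{t_1}d_0$. For $k\ge2$,

$$
\varepsilon_{k-1}\le(1-\xi)d_{k-1}\le(1-q_{t_k}^2)d_{k-1},
$$

which rearranges to $\varepsilon_{k-1}\le mr_k^2(d_{k-1}-\varepsilon_{k-1})$. Monotonicity, the first case of (3) and the balance condition now give

$$
u_k\le\Psi_{t_k}(d_{k-1}-\varepsilon_{k-1},\varepsilon_{k-1})=q_{t_k}d_{k-1}\le Q_{1,k}d_0+\frac{\xi\varepsilon_k}{1-\xi}=d_k-\varepsilon_k.\qquad∎
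$$

**Proof of Proposition 3.2.** We follow the argument used by Vempala and Wibisono (2019) for the stationary law of the unadjusted Langevin algorithm. The claim is trivial if $\bar q_t\ge1$, and $\bar q_t=0$ would make $\pi$ a point mass. So let $0<\bar q_t<1$.

The map $G(y)=\Phi_{t\to0}(\alpha_ty)$ is $\bar q_t$-Lipschitz. Define $T_0=0$ and

$$
T_j(z_1,\dots,z_j)=G\big(T_{j-1}(z_1,\dots,z_{j-1})+\gamma_tz_j\big).
$$

By Cauchy–Schwarz, $\mathrm{Lip}(T_j)^2\le\bar q_t^2(\mathrm{Lip}(T_{j-1})^2+\gamma_t^2)$. Hence $\mathrm{Lip}(T_j)^2\le C:=\bar q_t^2\gamma_t^2/(1-\bar q_t^2)$ for all $j$.

The law $\mathcal L_t^j(\delta_0)$ is the image of a standard Gaussian under $T_j$, so it satisfies $\mathrm{LSI}(1/C)$. These laws converge to $\pi$, because $\mathcal L_t$ is a $W_2$-contraction fixing $\pi$. For $f\in C_b^1$ the inequality passes to the limit. Thus $m_\star\ge1/C$, which is the claim. ∎

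**Proof of Corollary 3.3.** Proposition 3.2 gives $m_\star\ge(\bar q_t^{-2}-1)/\gamma_t^2$. The right side tends to $\mu e^{-\ell/\mu}$ as $\gamma_t\to\infty$, so Theorem 3.1 applies with this constant. With $w=\mu\gamma_t^2/(1+\mu\gamma_t^2)\in(0,1)$,

$$
\frac{q_t^2}{\bar q_t^2}=\frac{e^{-w\ell/\mu}}{1-w+we^{-\ell/\mu}} .
$$

For $\ell>0$ this is less than one, by strict convexity of the exponential. ∎

**Proof of Corollary 3.6.** Define $D_t$ by applying $\widetilde D_t$ and then the conditional law of $X$ given $\widetilde X$. It satisfies A1 at level $t$. Let $\nu_k=\mathcal L_t(\rho_{k-1})$. Write $q=q_t$, $\omega=\epsilon\sqrt{m/2}$ and $d_0=W_2(\rho_0,\pi)/\sqrt{1-q^2}$, and set

$$
v_k=\hat q^{\,k-1}qd_0+\frac{q\epsilon}{1-\hat q}.
$$

Then $v_{k+1}=q(v_k+\epsilon+\omega v_k)\le v_k$. Consequently $\epsilon+\omega v_k\le(q^{-1}-1)v_k\le m\gamma_t^2v_k$.

We claim that $H_k:=\mathrm{KL}(N_t\rho_{k-1}\,|\,N_t\pi)\le mv_k^2/2$. For $k=1$ this follows from Lemma A.2 with $\nu=\pi$. Assume it for $k$. Data processing gives $\mathrm{KL}(\nu_k\,|\,\pi)\le mv_k^2/2$.

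The two stages of $D_t$ couple $\rho_k$ and $\nu_k$. This coupling has relative entropy at most $H_k$ with respect to the coupling in the hypothesis. The Donsker–Varadhan inequality gives

$$
W_2^2(\rho_k,\nu_k)\le\epsilon^2(1+H_k)\le(\epsilon+\omega v_k)^2 .
$$

Lemma A.2 and the first case of (3) prove the claim for $k+1$. Finally, (2) gives $W_2(\rho_n,\pi)\le v_n+\epsilon+\omega v_n=v_{n+1}/q$, which is the stated bound. ∎

**Proof of Theorem 3.7.** We obtain the sampler from a stationary chain by a change of measure, and stop the density when it moves away from one.

*Step 1: a stationary chain.* Let $s_0=0$, $s_k=r_1^2+\dots+r_k^2$ and $T=s_n$. Under a probability $\mathbb P$, take the following independent objects: a pair $(X_0,\widetilde X_0)$ with the law given by A3, a Brownian motion $(\beta_s)_{s\le T}$ in $\mathbb R^d$, and uniform variables $U_1,\dots,U_n$. For $k\ge1$ set

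$$
Y_k=X_{k-1}+\beta_{s_k}-\beta_{s_{k-1}} .
$$

Use $U_k$ to draw $\widetilde X_k$ from $\widetilde D_{t_k}(\alpha_{t_k}Y_k,\cdot)$, and then to draw $X_k$ from its conditional law given $\widetilde X_k$ in the $k$th coupling of A3. By induction, $(X_k,\widetilde X_k)$ has the law of that coupling. In particular $X_k\sim\pi$.

Let $\mathcal F_s$ be the augmented filtration generated by $(X_0,\widetilde X_0)$, the path of $\beta$ up to time $s$, and the $U_k$ with $s_k\le s$. Then $\beta$ is an $(\mathcal F_s)$-Brownian motion, and $(X_k)$ is Markov with respect to $(\mathcal F_{s_k})$.

*Step 2: change of measure.* Put $\Delta_k=\widetilde X_k-X_k$, and let $v_s=\Delta_{k-1}/r_k^2$ for $s\in(s_{k-1},s_k]$. Define

$$
M_s=\int_0^s\langle v_z,d\beta_z\rangle,\qquad A_s=\int_0^s\|v_z\|^2dz,\qquad J_s=\exp(M_s-A_s/2).
$$

On each interval, $v$ is constant and measurable at the left endpoint. Conditional Gaussian integration therefore shows that $J$ is a martingale.

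Under $J_T\,d\mathbb P$, given $\mathcal F_{s_{k-1}}$, the increment $\beta_{s_k}-\beta_{s_{k-1}}$ has law $\mathcal N(\Delta_{k-1},r_k^2I)$, and $U_k$ remains an independent uniform variable. So $Y_k$ has conditional law $\mathcal N(\widetilde X_{k-1},r_k^2I)$. Since $J_0=1$, we still have $\widetilde X_0\sim\rho_0$. Hence $\widetilde X_n\sim\rho_n$ under $J_T\,d\mathbb P$.

*Step 3: stopping.* Let

$$
\tau=\inf\{s:|\log J_s|\ge\eta\}\wedge T,\qquad \Lambda_k=J_{\tau\wedge s_k}.
$$

By continuity of $J$, the martingale $(\Lambda_k)$ takes values in $[e^{-\eta},e^\eta]$, and $\Lambda_0=1$. Let $\rho'$ and $\nu'$ be the laws of $\widetilde X_n$ and $X_n$ under $\Lambda_n\,d\mathbb P$.

We have $A_T=\sum_k\|\Delta_{k-1}\|^2/r_k^2$, so Minkowski's inequality in $L^{p/2}$ gives $\mathbb EA_T^{p/2}\le S_p^p$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|M_T|^p\le b_pS_p^p$, where $b_p$ depends only on $p$ and $b_2=1$.

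On $\{\tau<T\}$, either $\sup_s|M_s|\ge\eta/2$ or $A_T\ge\eta$. By the inequalities of Doob and Markov, and since $\eta\le1$,

$$
\mathbb P(\tau<T)\le(2^pb_p+1)(S_p/\eta)^p .
$$

Outside this event $\Lambda_n=J_T$. Therefore

$$
\mathrm{TV}(\rho_n,\rho')\le\mathbb E(\Lambda_n-J_T)_+\le e\,\mathbb P(\tau<T).
$$

This is the second bound in (9), with $K_p=e(2^pb_p+1)$.

*Step 4: attenuation of errors.* Let $f$ be bounded and Borel. Define bounded functions $f_k$ by $f_k(X_k)=\mathbb E[f(X_n)\mid\mathcal F_{s_k}]$, and set $V_k=\mathrm{Var}_\pi f_k$.

With $g_k(Y_k)=\mathbb E[f_k(X_k)\mid Y_k]$, we can take $f_{k-1}(x)=\mathbb Eg_k(x+r_kZ)$. Since $\mathrm{Var}\,g_k(Y_k)\le V_k$, Lemma A.3 gives

$$
V_{k-1}\le q_{t_k}^2V_k. \tag{11}
$$

By Itô's isometry,

$$
\mathbb E(\Lambda_k-\Lambda_{k-1})^2=\mathbb E\int_{s_{k-1}}^{s_k}\mathbf 1_{\{s\le\tau\}}J_s^2\|v_s\|^2ds\le e^{2\eta}\varepsilon_{k-1}^2/r_k^2 .
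$$

The $k$th increment of the martingale $f_k(X_k)$ has variance $V_k-V_{k-1}$. Orthogonality of martingale increments and Cauchy–Schwarz give

$$
\int f\,d\nu'-\int f\,d\pi=\sum_{k=1}^n\mathbb E\big[(\Lambda_k-\Lambda_{k-1})(f_k(X_k)-f_{k-1}(X_{k-1}))\big]\le e^\eta I_n, \tag{12}
$$

where $I_k=\sum_{j=1}^k(\varepsilon_{j-1}/r_j)\sqrt{V_j-V_{j-1}}$.

We claim that $I_k\le u_k\sqrt{mV_k}$. This is clear for $k=0$. By (11), we can write $\sqrt{V_{k-1}}=\theta\sqrt{V_k}$ with $\theta\in[0,q_{t_k}]$. The claim for $k-1$ and the first expression in (3) then give

$$
I_k\le\sqrt{mV_k}\,\Big(\theta u_{k-1}+\sqrt{1-\theta^2}\,\frac{\varepsilon_{k-1}}{\sqrt m\,r_k}\Big)\le u_k\sqrt{mV_k}.
$$

*Step 5: return to $W_2$.* The density $h=d\nu'/d\pi$ is given by $h(X_n)=\mathbb E[\Lambda_n\mid X_n]$, so it lies in $[e^{-\eta},e^\eta]$. Taking $f=h$ in (12) gives $\mathrm{Var}_\pi h\le e^{2\eta}mu_n^2$. By Lemma A.4, $W_2(\nu',\pi)\le e^{3\eta/2}u_n$. Also

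$$
W_2^2(\rho',\nu')\le\mathbb E[\Lambda_n\|\Delta_n\|^2]\le e^\eta\varepsilon_n^2 .
$$

The triangle inequality completes the proof of (9).

Both $\rho_n$ and $\rho'$ are laws of $\widetilde X_n$ under measures absolutely continuous with respect to $\mathbb P$. Under the range assumption they lie in one set of diameter at most $R$. A maximal coupling gives $W_2^2(\rho_n,\rho')\le R^2\,\mathrm{TV}(\rho_n,\rho')$, and (10) follows. ∎

**Proof of Corollary 3.8.** A3 holds with $\varepsilon_0=\varepsilon_{0,p}=W_p(\delta_0,\pi)<\infty$ and $\varepsilon_k=\varepsilon_{k,p}=cr_k$. Since $1+\phi=\phi^2$, we have $q_{t_k}\le1/\phi$. Thus (7) applies with $\xi=\lambda/\phi$. Moreover $Q_{1,n}\le\phi^{-n}\le c^{\log\phi/\log\lambda}=o(c)$. Hence

$$
B_n(\varepsilon)\le\frac{\phi^{3/2}}{\phi-\lambda}\,\frac c{\sqrt m}+o(c).
$$

Since $r_1\ge c^{-1}\sqrt{\phi/m}$, we have $S_p^2\le c^2(m\varepsilon_0^2+n\lambda^2)=O(c^2\log(1/c))$. Apply (10) with $\eta=1$ for (a), and with $\eta=1/\log(1/c)$ for (b). ∎

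## Appendix C. Proofs of tightness

**Proof of Proposition 3.10.** Let $\theta_k\in[0,q_{t_k}]$ attain the maximum that defines $u_k$. Set

$$
c_{k-1}=\frac{r_k^2\theta_k^2}{1-\theta_k^2}\le\frac1m\quad(1\le k\le n),\qquad c_n=\frac1m .
$$

Take $\Sigma=\mathrm{diag}(c_0,\dots,c_n)$ in the basis $e_0,\dots,e_n$. The possibly degenerate Gaussian $\pi=\mathcal N(0,\Sigma)$ satisfies $\mathrm{LSI}(m)$.

Let $O$ be the cyclic permutation matrix with $Oe_{k-1}=e_k$. At level $t_k$ use the exact denoiser

$$
x\mapsto\Sigma^{1/2}O(\Sigma+r_k^2I)^{-1/2}x/\alpha_{t_k},
$$

which satisfies A1. Let the learned denoiser be this map plus $\varepsilon_ke_k$, so that A2 holds with $E_{t_k}=\varepsilon_k$. Start from $\rho_0=\mathcal N(\varepsilon_0e_0,\Sigma)$. Then $\rho_k=\mathcal N(\zeta_ke_k,\Sigma)$, where $\zeta_0=\varepsilon_0$ and

$$
\zeta_k=\sqrt{c_k}\,\frac{\zeta_{k-1}}{\sqrt{c_{k-1}+r_k^2}}+\varepsilon_k .
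$$

By induction $\zeta_k=\sqrt{mc_k}\,u_k+\varepsilon_k$, because

$$
\frac{\sqrt{mc_{k-1}}\,u_{k-1}+\varepsilon_{k-1}}{\sqrt{c_{k-1}+r_k^2}}=\sqrt m\,\theta_ku_{k-1}+\sqrt{1-\theta_k^2}\,\frac{\varepsilon_{k-1}}{r_k}=\sqrt m\,u_k .
$$

Thus $W_2(\rho_n,\pi)=\zeta_n=B_n(\varepsilon)$. ∎

To see that the leading term in (9) is exact, replace $\varepsilon$ by $s\varepsilon$ and let $s\downarrow0$. The $\theta_k$, and hence $\pi$, can be kept fixed. Let $\rho'$ be any laws with $\mathrm{TV}(\rho_n,\rho')=o(s)$. Test against the last coordinate truncated to $[-a,a]$, which is bounded and $1$-Lipschitz, and then let $a\to\infty$. This gives $\liminf_{s\downarrow0}W_2(\rho',\pi)/s\ge B_n(\varepsilon)$.

**Proof of Proposition 3.11.** Sufficiency follows from tensorization and Theorem 3.7. For necessity we use products and the central limit theorem, as Gozlan et al. (2015) do for concentration inequalities.

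Fix $f\in C_c^\infty$ and a level with ratio $r$. Write $\Pi=\pi^{\otimes N}$ and $G^2=\int\|\nabla f\|^2d\pi$. The function

$$
g(x)=N^{-1/2}\sum_{i=1}^N\Big(f(x_i)-\int f\,d\pi\Big)
$$

is bounded, has bounded Hessian, and satisfies $\int g\,d\Pi=0$ and $\int\|\nabla g\|^2d\Pi=G^2$.

Fix a unit vector $v\in\mathbb R^d$ and put $w=N^{-1/2}(v,\dots,v)$. For $X\sim\Pi$, let $H=\langle X+rZ-\mathbb EX,w\rangle$ and $Z_w=\langle Z,w\rangle$. Then $\mathbb E[HZ_w]=r$ and $\mathrm{Var}\,H=r^2+b^2$, where $b^2=\mathrm{Var}_\pi\langle\cdot,v\rangle$. Let $\psi$ be the bounded nondecreasing map that sends the law of $H$ to that of $g(X)$.

Define a denoiser as follows. On input $\alpha_ty$, draw from $\Pi$ conditioned on $g=\psi(\langle y-\mathbb EX,w\rangle)$. This denoiser maps $N_t\Pi$ to $\Pi$. Run one step from the translate of $\Pi$ by $sw$, where $s>0$. Then A3 holds with $\varepsilon_0=\varepsilon_{0,p}=s$ and $\varepsilon_1=\varepsilon_{1,p}=0$. So $B_1=s/(\sqrt m\,r)$ and $S_p=s/r$.

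As $s\downarrow0$ with $N$ fixed, the Gaussian shift formula gives

$$
\int g\,d\rho_1=\mathbb E\,\psi(H+s)=\frac sr\,\mathbb E[\psi(H)Z_w]+O(s^2).
$$

On the other hand, Taylor expansion along an optimal coupling gives $\int g\,d\rho'\le G\,W_2(\rho',\Pi)+O(W_2^2(\rho',\Pi))$. For fixed $\eta$, (9) therefore implies

$$
\int g\,d\rho_1\le e^{3\eta/2}\frac{Gs}{\sqrt m\,r}+O(s^2).
$$

Letting $s\downarrow0$ and then $\eta\downarrow0$ gives $\mathbb E[\psi(H)Z_w]\le G/\sqrt m$.

Put $a=(\mathrm{Var}_\pi f/(r^2+b^2))^{1/2}$. As $N\to\infty$, the laws of $\psi(H)$ and $aH$ both converge weakly to $\mathcal N(0,\mathrm{Var}_\pi f)$. Their second moments equal that of the limit, so they converge in $W_2$. Both variables are nondecreasing functions of $H$, so their coupling is optimal, and $\|\psi(H)-aH\|_{L^2}\to0$. Hence $ar\le G/\sqrt m$. Letting $r\to\infty$ gives $\mathrm{Var}_\pi f\le G^2/m$. ∎

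**Proof of Proposition 3.12.** Take $m=1$ and repeat a level with $\gamma_t=1$, so that $q_t=2^{-1/2}$. Let $a\to\infty$, and put $w=e^{-a}$, $n=\lceil a^2\rceil$ and $\rho_0=(1-w)\pi+w\delta_a$. On input $\alpha_ty$, let the learned denoiser return

$$
F(y)=\begin{cases}a,&y\ge a/2,\\ \max\{y/\sqrt2,\,-a\},&y<a/2.\end{cases}
$$

We may take $R=2a$.

For $Y\sim\mathcal N(0,2)$, the pair $(Y/\sqrt2,F(Y))$ couples $\pi$ and $\widetilde{\mathcal L}_t(\pi)$. Its coordinates differ by at most $a+|Y|$, and only on the event $|Y|\ge a/2$. This event has probability at most $2e^{-a^2/16}$. So for large $a$, A3 holds for $k\ge1$ with $\varepsilon_k=\varepsilon_{k,p}=e^{-c_pa^2}$, where $c_p>0$ depends only on $p$.

For $k=0$, move a sample of $\pi$ to $a$ with probability $w$. This gives $\varepsilon_0\sim aw^{1/2}$ and $\varepsilon_{0,p}\sim aw^{1/p}$. Hence $S_p\sim ae^{-a/p}$ and $R=O(\log(1/S_p))$. By (6),

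$$
B_n(\varepsilon)=O\big(2^{-n/2}+e^{-c_pa^2}\big),
$$

which is $O(S_p^j)$ for every $j$.

A sample at $a$ leaves $a$ in one step with probability at most $e^{-a^2/8}$. Thus $\rho_n(\{a\})\ge w(1-ne^{-a^2/8})$. The function $\varphi(x)=(x-a/2)_+$ is $1$-Lipschitz and satisfies $\|\varphi\|_{L^2(\pi)}\le e^{-a^2/16}$. Therefore

$$
W_2(\rho_n,\pi)\ge\|\varphi\|_{L^2(\rho_n)}-\|\varphi\|_{L^2(\pi)}\ge\big(\tfrac12-o(1)\big)\,a\sqrt w .
$$

Since $a\sqrt w\sim a^{1-p/2}S_p^{p/2}\ge R^{1-p/2}S_p^{p/2}$, the claim holds for all large $a$. ∎
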